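# Worst-case false alarms in online detection of local changes in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz and Michailidis detect local changes in a Gaussian graphical model on $p$ nodes through the largest entry of a standardized Wishart matrix, computed from a window of $w$ observations. Their critical value does not depend on the graph, but their analysis requires a sparse one. We ask which precision matrix causes the most false alarms. To first order the empty graph is the worst case, even if the correction for the unequal variances of the entries is omitted. Equivalently, when $w\gg\log p$, the entrywise error of a Gaussian sample covariance matrix with unit variances is at most $(2+o(1))\sqrt{\log p/w}$ under every correlation structure. The constant $2$ is sharp, whereas the union bound gives $2\sqrt2$. At the finer scale that determines the level there is a phase transition: among windows $w\gg\log p$, the test keeps its level over all precision matrices if and only if $w\gg\log^2p$. For $w\ll\log^2p$ the worst false alarm probability tends to one, and the squared critical value must be raised by an amount of exact order $\log^2p/w$.

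## 1. Introduction

Monitoring the dependence among many variables requires an alarm threshold that can be trusted before any change occurs. For Gaussian graphical models (GGMs), Keshavarz and Michailidis [8] gave a threshold that depends only on the number of nodes $p$, the window $w$ and the nominal level $\pi_0$. They proved it asymptotically exact for well-conditioned models of bounded degree when $w\gg\log^3p$.

Bounded degree can fail for simple reasons. If the variables obey an approximate budget constraint, for instance, the precision matrix has a dense rank-one component. Dense graphs have two opposite effects on the test: the entries of the statistic become skewed, which raises the false alarm rate, and dependent, which lowers it. This paper determines which effect wins. Two lines of earlier work bear on the question.

(a) *(Structured dependence)* Limit laws for the largest sample covariance or correlation are known under independence [2, 7], sparsity [8] and equicorrelation [4, 6]. They do not give bounds that are uniform over all correlation matrices.

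(b) *(Unrestricted dependence)* The central limit theorem of Chernozhukov et al. [3, Corollary 2], combined with Šidák's inequality [12], shows that the threshold of [8] is valid for all graphs if $w/\log^2w\gg\log^3p$. The power $3$ is optimal for Gaussian approximation of general sums [3]. For the leading constant in the entrywise error of a sample covariance matrix, the best uniform result known to us is the union bound.

The contributions are as follows.

(i) We prove a finite-sample tail bound for the largest centered entry of a Wishart matrix with arbitrary covariance. To leading order in the exponent, its $p^2$ entries cost no more than the $p$ diagonal entries of the identity model. This identifies the optimal constant in [8, Lemma A.3].

(ii) We show that $\log^2p$ is the exact window scale for uniform validity of the test, and find the order of the correction needed below it.

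Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5. They use tail estimates from Appendix A and a Gaussian inequality from Appendix B.

### 1.1 Notation

We write $L=\log p$ and $q=p(p+1)/2$. The largest absolute entry of a matrix is $\|\cdot\|_\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $Z,Z'$ are independent standard normal variables. Limits are taken as $p\to\infty$, and both the window and the precision matrix may depend on $p$.

## 2. Problem Formulation

We work in the oracle setting of [8], where the pre-change precision matrix $\Omega$ is known. Under the null hypothesis the window consists of independent vectors $X_1,\dots,X_w\sim\mathcal N(0,\Omega^{-1})$, so that $Y_l=\Omega X_l\sim\mathcal N(0,\Omega)$. Set
$$
r_{uv}=\frac{\Omega_{uv}}{\sqrt{\Omega_{uu}\Omega_{vv}}},\qquad 
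F_{uv}=\sum_{l=1}^w\frac{Y_{lu}Y_{lv}-\Omega_{uv}}{\sqrt{w\,\Omega_{uu}\Omega_{vv}}},\qquad 
E_{uv}=\frac{F_{uv}}{\sqrt{1+r_{uv}^2}} .
$$
The entries of $E$ have variance one, and those of $F$ have variance between one and two.

Let $H(x)=\mathbb P(\vartheta_w\ge x)$, where $\sqrt w\,\vartheta_w$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^w$. Fix $\pi_0\in(0,1)$ and put $\lambda=-\log(1-\pi_0)$. The test of [8, Theorem 3.2] raises an alarm when $\|E\|_\infty\ge\zeta$, where
$$
2qH(\zeta)=\lambda .
$$
Thus $\zeta$ is calibrated on the exact law of an entry with $r_{uv}=0$. If $w/L\to\infty$, then $\zeta\sim2\sqrt L$ by Lemma A.1. We study the worst-case false alarm probability and the smallest uniformly valid critical value,
$$
\alpha(x)=\sup_{\Omega\succ0}\mathbb P(\|E\|_\infty\ge x),\qquad \zeta_*=\inf\{x:\alpha(x)\le\pi_0\}.
$$

## 3. Large-sample analysis of the worst case

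The first result concerns the larger statistic $\|F\|_\infty$.

**Theorem 3.1 (The leading constant).** For all $p,w\ge1$, all $\Omega$ and all $x\ge1$,
$$
\mathbb P(\|F\|_\infty\ge x)\le p\exp\Big(-\frac{x^2}{4}+Cx^{4/3}+\frac{Cx^3}{\sqrt w}\Big). \tag{3.1}
$$
If $w/L\to\infty$, then for each fixed $b\ge2$,
$$
\sup_{\Omega}\mathbb P(\|F\|_\infty\ge b\sqrt L)=p^{\,1-b^2/4+o(1)},
$$
and $\Omega=I$ attains this exponent. For $b<2$ and $\Omega=I$, the probability tends to one.

**Remark 3.1.** Let $\hat\Sigma$ be the sample covariance matrix of $n\gg\log p$ observations from $\mathcal N(0,\Sigma)$, and fix $k>0$. For every $\Sigma$, with probability at least $1-p^{-k}$,
$$
\|\hat\Sigma-\Sigma\|_\infty\le\big(2\sqrt{1+k}+o(1)\big)\max_u\Sigma_{uu}\sqrt{\frac{\log p}{n}} .
$$
This constant is optimal. The union bound gives $2\sqrt{2+k}$.

The proof also covers singular covariance matrices. Hence, as $\varepsilon\to0$ and $p\to\infty$, a Gaussian projection to $(4+o(1))\varepsilon^{-2}\log p$ dimensions preserves all inner products among any $p$ unit vectors to within $\varepsilon$, with probability tending to one. The union bound requires twice as many dimensions.

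**Remark 3.2.** Almost all entries of $F$ may have variance close to two, so (3.1) cannot follow from their marginal laws. It says that positive semidefiniteness of $\Omega$ forces enough dependence to offset the extra variance. The proof treats the pairs of nodes as the states of a non-convex spin glass.

The level of the test depends on $x^2$ to within $o(1)$, and at this precision the empty graph need not be the worst case.

**Theorem 3.2 (The phase transition).** Suppose that $w/L\to\infty$.

(a) If $w/L^2\to\infty$, then $\alpha(\zeta)\to\pi_0$.

(b) If $w/L^2$ has a finite positive limit, then $\liminf\alpha(\zeta)>\pi_0$.

(c) If $w/L^2\to0$, then $\alpha(\zeta)\to1$, and for large $p$
$$
(8-o(1))\frac{L^2}{w}\le\zeta_*^2-\zeta^2\le C\frac{L^2}{w}.
$$

In particular, $\alpha(\zeta)\to\pi_0$ if and only if $w/\log^2p\to\infty$.

**Remark 3.3.** The mechanism is as follows. Put $\gamma=4L/\sqrt w$ and consider the entries with $|r_{uv}|\approx\rho/\zeta$. Skewness multiplies their exceedance probabilities by at most $e^{C\gamma\rho}$. We show that dependence reduces their joint contribution by a factor $e^{-c\rho^2}$, whatever the graph. The net gain is therefore at most $e^{C\gamma^2}$.

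The lower bounds use equicorrelated matrices with correlation tending to zero, which satisfy all of [8, Assumption 3.1] except the degree bound. The scale $\log^2p$ also occurs in [2], where it reflects the error of a normal tail approximation under independence. The exact calibration of $\zeta$ has no such error, and the transition here is caused by the edges.

### 3.1 Behaviour under a change

Let $w/L\to\infty$ and $\delta>0$. By Theorem 3.1, the rule $\|F\|_\infty\ge(2+\delta)\sqrt L$ has vanishing false alarm probability for every graph. Suppose that after a change the $Y_l$ have covariance $\Omega'$, with $\Omega'_{uu}/\Omega_{uu}$ uniformly bounded. By Chebyshev's inequality, the rule detects the change with probability tending to one if, for some $u,v$,
$$
|\Omega'_{uv}-\Omega_{uv}|\ge(2+2\delta)\sqrt{\Omega_{uu}\Omega_{vv}L/w}.
$$
For the corresponding entry of $E$ to cross its threshold, the window must be longer by the factor $1+r_{uv}^2$, which equals two on the diagonal.

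## 4. Concluding Remarks

Sparsity plays no role in the validity of the oracle test once $w\gg\log^2p$, and some restriction on the graph is necessary when $\log p\ll w\lesssim\log^2p$. The results concern one window, Gaussian data, a known precision matrix and a critical value common to all entries. They do not cover the plug-in test, where sparsity is also used for estimation. We have not determined the sharp constant in Theorem 3.2(c), and the remainder $x^{4/3}$ in (3.1) may not be optimal.

## 5. Proofs

Choose unit vectors $a_1,\dots,a_p\in\mathbb R^p$ with $a_u\cdot a_v=r_{uv}$. We may take
$$
F_{uv}=a_u^\top Wa_v,\qquad W=w^{-1/2}\sum_{l=1}^w(z_lz_l^\top-I),
$$
where the $z_l$ are independent standard Gaussian vectors. By Isserlis' formula,
$$
\operatorname{cov}(a^\top Wb,\;a'^\top Wb')=(a\cdot a')(b\cdot b')+(a\cdot b')(b\cdot a'). \tag{5.1}
$$
Let $G$ be the centered symmetric Gaussian matrix with covariance (5.1).

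### Proof of Theorem 3.1

Put $\theta=x/\sqrt w$. We may assume $\theta\le1/8$, since otherwise (3.1) is trivial. Take either $b_v=a_v$ for all $v$ or $b_v=-a_v$ for all $v$, and define
$$
\mathcal Z(W)=p^{-2}\sum_{u,v}\exp(x\,a_u^\top Wb_v-x^2/2).
$$
Theorem B.1 gives $\mathbb E\sqrt{\mathcal Z(G)}\le\exp(Cx^{4/3})$. To transfer this bound to $W$, replace the matrices $z_lz_l^\top-I$ by independent copies of $G$, one at a time.

Given the other summands, $\sqrt{\mathcal Z}$ is a fixed multiple of $\phi(\theta)$, where $\phi(s)=\langle e^{s\xi}\rangle^{1/2}$. Here $\langle\cdot\rangle$ is an average over $(u,v)$ with fixed probability weights, and $\xi_{uv}$ is either $a_u^\top(z_lz_l^\top-I)b_v$ or $a_u^\top Gb_v$. Differentiation and Hölder's inequality give
$$
|\phi'''(s)|\le C\langle|\xi|^3e^{s\xi}\rangle\langle e^{s\xi}\rangle^{-1/2}\le C\langle\xi^6e^{2s\xi}\rangle^{1/2}\langle e^{-s\xi}\rangle^{1/2}.
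$$
The right side has bounded expectation for $0\le s\le1/8$. The two choices of $\xi$ have the same first two moments, so the two values of $\mathbb E\phi(\theta)$ differ by at most $C\theta^3$. Both are at least one by Jensen's inequality. Each replacement therefore costs a factor of at most $1+C\theta^3$, and
$$
\mathbb E\sqrt{\mathcal Z(W)}\le\exp(Cx^{4/3}+Cx^3/\sqrt w).
$$
If some $a_u^\top Wb_v\ge x$, then $\sqrt{\mathcal Z(W)}\ge p^{-1}e^{x^2/4}$. Markov's inequality, applied to both signs, proves (3.1).

For $\Omega=I$ the variables $F_{uu}=\sqrt2E_{uu}$ are independent, and Lemma A.1(c) gives $\mathbb P(F_{uu}\ge b\sqrt L)=p^{-b^2/4+o(1)}$. This proves the remaining assertions. ∎

### Proof of Theorem 3.2

Throughout, $x\sim2\sqrt L$ and $\gamma=4L/\sqrt w$, so that $\gamma\sim x^2/\sqrt w$ and $\gamma=o(x)$. For each of the $2q$ indices $i=(u,v,\pm)$ with $u\le v$, write
$$
r_i=r_{uv},\qquad S_i=\pm E_{uv}=w^{-1/2}\sum_l\xi_{li},\qquad A_i=\{S_i\ge x\}.
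$$
By Lemma A.1(b), uniformly in $i$,
$$
\mathbb P(A_i)\le(1+o(1))H(x)\exp(C\gamma x|r_i|). \tag{5.2}
$$
We use three claims. The first two hold for every sequence of precision matrices.

**Claim 1.** There is an absolute constant $C_0$ such that, for large $p$ and all $\rho\ge C_0(1+\gamma)$,
$$
\mathbb P\Big(\bigcup_{i:\,x|r_i|\ge\rho}A_i\Big)\le Ce^{-c\rho^2}\big(1+p^2H(x)\big).
$$

**Claim 2.** If a set $\mathcal J$ of indices satisfies $\nu:=\sum_{i\in\mathcal J}\mathbb P(A_i)=O(1)$, then
$$
\mathbb P\Big(\bigcup_{i\in\mathcal J}A_i\Big)\le1-e^{-\nu}+o(1).
$$

**Claim 3.** Let $\Omega=(1-r)I+r\mathbf 1\mathbf 1^\top$, where $r=\rho/x$ and $0\le\rho=o(x)$. Then
$$
\mathbb P(\|E\|_\infty\ge x)\ge1-\mathbb Ee^{-N_+-N_-}-o(1),
$$
where, for a random variable $\eta$ converging in law to $Z$,
$$
\log N_\pm=\log(qH(x))-\rho^2\pm\rho(\gamma+\sqrt2\,\eta)+o_{\mathbb P}(1+\rho^2+\rho\gamma).
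$$

*Part (a).* Here $\gamma\to0$. Take $x=\zeta$, fix $\rho\ge2C_0$, and let $\mathcal J=\{i:x|r_i|<\rho\}$. By (5.2), $\nu\le\lambda+o(1)$. Claims 1 and 2 give
$$
\limsup\alpha(\zeta)\le\pi_0+C(1+\lambda)e^{-c\rho^2}.
$$
Now let $\rho\to\infty$. Claim 3 with $\rho=0$ gives the matching lower bound.

*Part (b).* Here $\gamma\to\gamma_0\in(0,\infty)$. For $x=\zeta$ and fixed $\rho$, the sum $N_++N_-$ converges in law to
$$
N=\lambda e^{-\rho^2}\cosh\big(\rho(\gamma_0+\sqrt2Z)\big).
$$
We have $\mathbb EN=\lambda\cosh(\rho\gamma_0)$, and $\mathbb E(N-\lambda)^2=O(\rho^4)$ as $\rho\to0$. Hence
$$
1-\mathbb Ee^{-N}=\pi_0+\tfrac12\lambda e^{-\lambda}\gamma_0^2\rho^2+O(\rho^4),
$$
which exceeds $\pi_0$ for small $\rho>0$.

*Part (c).* Here $\gamma\to\infty$. Let $x^2=\zeta^2+b\gamma^2$ with $b\ge0$ fixed. By Lemma A.1(c), $\log(qH(x))=-(b/2+o(1))\gamma^2$. Claim 3 with $\rho=\gamma/2$ gives
$$
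\log N_+=\big(\tfrac14-\tfrac b2+o_{\mathbb P}(1)\big)\gamma^2,
$$
so $\alpha(x)\to1$ if $b<1/2$. Conversely, apply Claim 1 with $\rho=2C_0\gamma$, and (5.2) to the remaining indices. This gives $\alpha(x)\le o(1)+4qH(x)e^{C\gamma^2}$, which tends to zero when $b$ is a large absolute constant. Since $\gamma^2=16L^2/w$, part (c) follows.

The final assertion follows by passing to subsequences. It remains to prove the claims.

**Proof of Claim 1.** By dyadic summation it suffices to treat the indices with $\rho\le x|r_i|\le2\rho$, where $\rho\le x$. Let $\ell$ be an even integer in $[\delta\rho^2,2\delta\rho^2]$, with $\delta$ a small absolute constant chosen in Step 4. Then $\ell\le w$. If $C_0$ is large in terms of $\delta$, such an $\ell$ exists, and by (5.2)
$$
\ell\ge1+\gamma^2,\qquad \mathbb P(A_i)\le2e^{\ell/2}H(x). \tag{5.3}
$$
We construct a single statistic that is rarely large, but is large on most of $A_i$ for most $i$. It is modelled on the low-degree likelihood ratio [9], with weights obtained by matrix scaling [13].

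*Step 1: weights.* The function
$$
\tfrac12\sum_{u,v}\mu_u\mu_vr_{uv}^\ell-p^{-1}\sum_u\log\mu_u
$$
attains its minimum on $(0,\infty)^p$, because $r_{uv}^\ell\ge0$ and $r_{uu}=1$. At a minimizer, $\kappa_u:=\sum_v\mu_vr_{uv}^\ell$ satisfies $\mu_u\kappa_u=1/p$. Therefore
$$
\sum_{u,v}\mu_u\mu_vr_{uv}^\ell=1,\qquad\sum_{u,v}\frac{r_{uv}^\ell}{\kappa_u\kappa_v}=p^2 .
$$
Call $(u,v)$ *regular* if $\kappa_u\kappa_v\ge e^{-\ell}r_{uv}^\ell$. At most $e^{-\ell}p^2$ pairs are not regular.

*Step 2: the statistic.* For $z=(z_1,\dots,z_w)$ define
$$
\Pi(z)=\Big[2^\ell\binom w\ell\Big]^{-1/2}\sum_{\substack{J\subset\{1,\dots,w\}\\|J|=\ell}}\ \sum_{u,v}\mu_u\mu_v\prod_{l\in J}\big((a_u\cdot z_l)(a_v\cdot z_l)-r_{uv}\big).
$$
Terms with different $J$ are orthogonal. By (5.1) and the inequality $(s+t)^\ell\le2^{\ell-1}(s^\ell+t^\ell)$, we get $\mathbb E\Pi^2\le1$. Let $z'$ be an independent standard Gaussian vector, and set
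$$
f(z)=\log\mathbb E_{z'}\,\Pi\big((z+z')/\sqrt2\big)^2 .
$$
This is finite since $\Pi(0)\neq0$. Also $\mathbb Ee^f\le1$, so $\mathbb P(f>\ell)\le e^{-\ell}$.

By its Hermite expansion, a polynomial $P$ of degree at most $2\ell$ satisfies $\mathbb E|\nabla P(z')|^2\le2\ell\,\mathbb EP(z')^2$. For $P(z')=\Pi((z+z')/\sqrt2)$ we have $\nabla f=2\,\mathbb E_{z'}[P\nabla P]/\mathbb E_{z'}P^2$. Hence $f$ is $\sqrt{8\ell}$-Lipschitz.

*Step 3: its size under tilting.* Fix $i=(u,v,\pm)$ with $(u,v)$ regular, and put
$$
M=\pm(a_ua_v^\top+a_va_u^\top)/\sqrt{1+r_i^2}.
$$
Then $\xi_{li}=\frac12(z_l^\top Mz_l-\operatorname{tr}M)$, and the operator norm of $M$ lies in $[1,\sqrt2]$. Let $\theta\sim x/\sqrt w$ be the tilt of Lemma A.1. Under the tilted law $\mathbb P_\theta$, the $z_l$ are independent $\mathcal N(0,(I-\theta M)^{-1})$ vectors.

We first use the nearby law $\tilde{\mathbb P}$, under which their covariance is $I+\theta M$. Then $(z_l+z_l')/\sqrt2$ has covariance $I+\theta M/2$, and Jensen's inequality gives
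$$
\tilde{\mathbb E}e^f\ge2^{-\ell}\binom w\ell\Big(\frac\theta2\Big)^{2\ell}\Big[\sum_{j,k}\mu_j\mu_k(a_j^\top Ma_k)^\ell\Big]^2. \tag{5.4}
$$

For functions $\varphi,\chi$ of norm one in $L^\ell(\mu)$, the function $\varphi\otimes\chi+\chi\otimes\varphi$ has norm at least $2/3$ in $L^\ell(\mu\otimes\mu)$. To see this, take dual functions $\varphi^*,\chi^*$ of norm one with $\int\varphi\varphi^*d\mu=\int\chi\chi^*d\mu=1$, and put $t=\int\chi\varphi^*d\mu$. Integration against $\varphi^*\otimes\varphi^*$ and $\varphi^*\otimes\chi^*$ bounds the norm below by $2|t|$ and $1-|t|$, respectively.

Apply this to the normalized functions $j\mapsto r_{uj}$ and $j\mapsto r_{vj}$. The bracket in (5.4) is then at least $(\sqrt2/3)^\ell\kappa_u\kappa_v$. By regularity and $\binom w\ell\ge(w/\ell)^\ell$,
$$
\tilde{\mathbb E}e^f\ge(cw\theta^2r_i^2/\ell)^\ell\ge(c/\delta)^\ell .
$$

Under either law, $f$ is a $K$-Lipschitz function of a standard Gaussian vector, with $K=4\sqrt\ell$. For such a function, Gaussian concentration gives $\log\mathbb Ee^{\pm f}\le\pm\mathbb Ef+K^2/2$. The matrix $(I-\theta M)^{-1/2}-(I+\theta M)^{1/2}$ has rank at most two and norm $O(\theta^2)$. Coupling the two laws through the same standard Gaussian vector therefore gives
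$$
|\mathbb E_\theta f-\tilde{\mathbb E}f|\le C\sqrt{\ell w}\,\theta^2\le C\sqrt\ell\,\gamma\le C\ell.
$$
Together these estimates yield
$$
\mathbb E_\theta e^{-f}\le(C\delta)^\ell. \tag{5.5}
$$

*Step 4: from tilting to conditioning.* Put $D=\sqrt w(S_i-x)$. By a change of measure and Lemma A.1(a),
$$
\mathbb E[e^{-f};A_i]\le Cx\,\mathbb P(A_i)\,\mathbb E_\theta[e^{-f-\theta D};D\ge0]. \tag{5.6}
$$
We must recover the factor $x$. Under $\mathbb P_\theta$, write $z_l=(I-\theta M)^{-1/2}g_l$ with $g_l$ standard Gaussian. Let $\mathbf e$ be a unit eigenvector of $M$ whose eigenvalue has modulus at least one. Let $s$ be the length of $(g_l\cdot \mathbf e)_{l\le w}$. Let $\omega$ consist of the direction of this vector and the components of the $g_l$ orthogonal to $\mathbf e$.

Then $s$ and $\omega$ are independent, $f=f(s,\omega)$ is $K$-Lipschitz in $s$, and $D=\beta s^2+D_0(\omega)$ with $|\beta|\ge1/4$. The $\chi^2_w$ density at $s^2$ is proportional to $s^{w-2}e^{-s^2/2}$. By strong log-concavity in $s$, it is at most $Cw^{-1/2}e^{-(s-s_0)^2/2}$, where $s_0=\sqrt{w-2}$. Integrating over $s^2$ gives
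$$
\mathbb E_\theta[e^{-f-\theta D};D\ge0\mid\omega]\le\frac{Ce^{K^2/2}}{\theta\sqrt w}\,e^{-f(s_0,\omega)}\le\frac{C^\ell}{x}\,\mathbb E_\theta[e^{-f}\mid\omega].
$$
The last step uses Jensen's inequality and $\mathbb E|s-s_0|\le C$.

By (5.5) and (5.6), $\mathbb E[e^{-f};A_i]\le(C\delta)^\ell\mathbb P(A_i)$, where $C$ does not depend on $\delta$. Choose $\delta$ so that $C\delta\le e^{-2}$. Then $\mathbb P(A_i\cap\{f\le\ell\})\le e^{-\ell}\mathbb P(A_i)$ for regular pairs. Adding the event $\{f>\ell\}$ and the irregular pairs, we obtain
$$
\mathbb P\Big(\bigcup_i A_i\Big)\le e^{-\ell}+4p^2e^{-\ell}\max_i\mathbb P(A_i).
$$
The claim follows from (5.3).

**Proof of Claim 2.** We condition on all but a small fraction of the window. Fix $k\ge1$ and put $m=\lfloor kw/x^2\rfloor$, so that $m\to\infty$ and $m=o(w)$. Let $\mathcal F$ be generated by $z_1,\dots,z_{w-m}$, and define
$$
V_i=\frac x{\sqrt w}\sum_{l>w-m}\xi_{li},\qquad U_i=x(S_i-x)-V_i,\qquad \pi_i=\mathbb P(A_i\mid\mathcal F).
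$$
Then $U_i$ is $\mathcal F$-measurable, $V_i$ is independent of $\mathcal F$, and $A_i=\{U_i+V_i\ge0\}$. Let $\Lambda$ and $\theta$ be as in Lemma A.1 for $\xi_{1i}$. Part (a) of that lemma gives, for all real $y$,
$$
\mathbb P(U_i\ge y)\le C\,\mathbb P(A_i)\exp\big(-y\theta\sqrt w/x-m\Lambda(\theta)\big). \tag{5.7}
$$
In particular, the random set $\mathcal C=\{i\in\mathcal J:U_i\ge-2k\}$ has bounded expected size.

Under $\mathbb P_\theta$, the mean and variance of $V_i$ are both $k+o(1)$. Taking $y=-V_i$ in (5.7) and using Chebyshev's inequality,
$$
\mathbb P(A_i,\ i\notin\mathcal C)\le C\,\mathbb P(A_i)\,\mathbb P_\theta(V_i>2k)\le C\,\mathbb P(A_i)/k .
$$
Let $V_i'$ be an independent copy of $V_i$. Then $\mathbb E\pi_i^2\le\mathbb P(U_i\ge-(V_i+V_i')/2)$, so (5.7) also gives
$$
\mathbb E\pi_i^2\le C\,\mathbb P(A_i)e^{2m\Lambda(\theta/2)-m\Lambda(\theta)}\le C\,\mathbb P(A_i)e^{-k/4}.
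$$

If $\operatorname{corr}(S_i,S_j)\le-\delta$ for a fixed $\delta\in(0,1)$, then (A.1) applied to $\xi_{li}+\xi_{lj}$ gives $\mathbb P(i,j\in\mathcal C)\le p^{-4/(1-\delta)+o(1)}$. There are $O(p^4)$ pairs of indices. So for some $\delta_p\to0$, with probability tending to one, all correlations within $\mathcal C$ are at least $-\delta_p$.

Consider deterministic index sets of bounded size with this property. Along any subsequence on which their covariance matrices converge, $(V_i)$ has a Gaussian limit with variances $k$ and nonnegative correlations. The distribution functions converge uniformly, because the limiting marginals are continuous. By Slepian's inequality [14], the limiting distribution function is at least the product of its marginals. Since $|\mathcal C|$ is tight, it follows that
$$
\mathbb P\Big(\bigcap_{i\in\mathcal C}A_i^c\,\Big|\,\mathcal F\Big)\ge\prod_{i\in\mathcal C}(1-\pi_i)-o_{\mathbb P}(1)\ge e^{-\sum_{\mathcal J}\pi_i}-\sum_{\mathcal J}\pi_i^2-o_{\mathbb P}(1),
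$$
with an error term that may be taken in $[0,1]$. Taking expectations and using Jensen's inequality,
$$
\mathbb P\Big(\bigcap_{i\in\mathcal J}A_i^c\Big)\ge e^{-\nu}-C\nu(k^{-1}+e^{-k/4})-o(1).
$$
Letting $k\to\infty$ proves the claim.

**Proof of Claim 3.** We use the common-factor representation, as in [4]. The $w$ observations of $Y$ at node $u$ form the vector $\sqrt r\,g+\sqrt{1-r}\,g_u$, where $g,g_1,\dots,g_p$ are independent standard Gaussian vectors in $\mathbb R^w$. Put
$$
B_{uv}=\{|E_{uv}|\ge x\},\qquad N_\pm=\binom p2\mathbb P(\pm E_{12}\ge x\mid g).
$$
Given $g$, each $B_{uv}$ with $u<v$ is independent of the family of events that share no node with it. By the Chen–Stein bound [1, Theorem 1], the conditional probability that none occurs differs from $e^{-N_+-N_-}$ by at most
$$
p^3\big[\mathbb P(B_{12}\mid g)^2+\mathbb P(B_{12}\cap B_{13}\mid g)\big].
$$
This bound has expectation $p^3[\mathbb P(B_{12}\cap B_{34})+\mathbb P(B_{12}\cap B_{13})]$. Distinct entries have correlation $O(r)=o(1)$. Applying (A.1) to their sums and differences bounds both probabilities by $p^{-4+o(1)}$, so the expected error vanishes.

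To evaluate $N_\pm$, write $|g|^2=w(1+\varepsilon)$ with $\varepsilon=\eta\sqrt{2/w}$. Then $\eta$ converges in law to $Z$. By rotation invariance we may take $g=\sqrt{1+\varepsilon}\,\mathbf 1$. This gives $F_{12}=\sqrt2\,r\eta+\sigma S$, where $S$ is a normalized sum from family (II) of Appendix A, with
$$
h=\frac{r(1+\varepsilon)}{1-r},\qquad\sigma^2=1-r^2+2r(1-r)\varepsilon .
$$
Thus $\pm E_{12}\ge x$ if and only if $\pm S\ge x_\pm:=(x\sqrt{1+r^2}\mp\sqrt2\,r\eta)/\sigma$. For bounded $\eta$ we have $x\varepsilon\to0$, and hence
$$
\frac{x_\pm^2-x^2}2=\rho^2\mp\sqrt2\rho\eta+o(1+\rho^2),\qquad\frac{hx_\pm^3}{\sqrt w}=(1+o(1))\rho\gamma .
$$
Lemma A.1(b) and (c) now give the claim. This completes the proof of Theorem 3.2. ∎

## Appendix A. Auxiliary technical results

Let $\xi_l$ be i.i.d. centered variables with uniformly bounded sub-exponential norm and variance at most a fixed $v>0$. For $n\le w$ and $0<y=o(\sqrt w)$, Chernoff's bound gives
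$$
\mathbb P\Big(w^{-1/2}\sum_{l\le n}\xi_l\ge y\Big)\le\exp\Big(-(1-o(1))\frac{y^2}{2v}\Big). \tag{A.1}
$$

We also need a uniform form of Cramér's classical tail expansion, for two families of standardized variables:

- (I) $\xi=(ZZ_h-h)/\sqrt{1+h^2}$, where $Z_h=hZ+\sqrt{1-h^2}\,Z'$ and $|h|\le1$.
- (II) $\xi=(ZZ'+\sqrt h\,(Z+Z'))/\sqrt{1+2h}$, where $0\le h\le1$.

The cumulant generating functions of the numerators are, respectively,
$$
-ht-\tfrac12\log\big((1-ht)^2-t^2\big)\qquad\text{and}\qquad-\tfrac12\log(1-t^2)+\frac{ht^2}{1-t}.
$$
In both families, therefore, $\Lambda(t)=\log\mathbb Ee^{t\xi}$ is jointly smooth in $h$ and $|t|\le1/4$. The third cumulant is $6h+O(h^2)$, and $h=0$ gives $\xi=ZZ'$.

**Lemma A.1.** Let $S=w^{-1/2}\sum_{l\le w}\xi_l$, where the $\xi_l$ are independent copies of $\xi$. Suppose that $x\to\infty$ and $x=o(\sqrt w)$, and define $\theta$ by $\Lambda'(\theta)=x/\sqrt w$. The following hold uniformly in $h$.

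(a) We have $\theta\sim x/\sqrt w$ and $\mathbb P(S\ge x)\sim(x\sqrt{2\pi})^{-1}e^{w\Lambda(\theta)-\theta x\sqrt w}$. For $w/2\le n\le w$ and all real $y$,
$$
\mathbb P\Big(\sum_{l\le n}\xi_l\ge y\Big)\le Cx^{-1}e^{n\Lambda(\theta)-\theta y}.
$$

(b) For either sign,
$$
\log\frac{\mathbb P(\pm S\ge x)}{H(x)}=\pm\frac{hx^3}{\sqrt w}\Big(1+O\big(|h|+x/\sqrt w\big)\Big)+o(1).
$$

(c) We have $\log\mathbb P(S\ge x)\sim-x^2/2$. If $x'\sim x$, then
$$
\log\frac{H(x')}{H(x)}=-(1+o(1))\frac{x'^2-x^2}{2}+o(1).
$$

*Proof.* Let $R=\sum_{l\le n}\xi_l$, and let $\mathbb P_\theta$ be the law obtained by tilting each summand by $e^{\theta\xi-\Lambda(\theta)}$. Then
$$
\mathbb P(R\ge y)=e^{n\Lambda(\theta)-\theta y}\,\mathbb E_\theta[e^{-\theta(R-y)};R\ge y].
$$
The integrand has total variation two. By the Berry–Esseen theorem, replacing $R$ by a normal variable with the same tilted mean and variance changes the expectation by $O(w^{-1/2})=o(1/x)$. For that normal variable the expectation is at most $(\theta\sqrt{2\pi n\Lambda''(\theta)})^{-1}$, and it is asymptotic to this value when $y$ is the mean. This proves (a). The same argument applies to $-\xi$.

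The exponent in (a) equals $-wI_h(x/\sqrt w)$, where $I_h$ is the Legendre transform of $\Lambda$. By the implicit function theorem, $I_h(y)=y^2/2-y^3J(h,y)$ near $y=0$, with $J$ smooth and $6J(h,0)$ equal to the third cumulant. Hence
$$
J(h,y)-J(0,y)=h\big(1+O(|h|+|y|)\big).
$$
Since $I_0$ is even, taking $y=\pm x/\sqrt w$ proves (b). Part (c) follows from $I_h'(y)\sim y$. ∎

## Appendix B. A half-moment bound for Gaussian bilinear forms

**Theorem B.1.** For all unit vectors $a_1,\dots,a_p,b_1,\dots,b_p$ and all $x\ge1$,
$$
\mathbb E\Big[p^{-2}\sum_{u,v}\exp(x\,a_u^\top Gb_v-x^2/2)\Big]^{1/2}\le\exp(Cx^{4/3}).
$$

The covariance (5.1) is not a convex function of the four inner products, so the usual interpolation has no definite sign. We use the contact-point method of Mourrat [10], which adds external fields and examines a maximizer of a penalized free energy. At that point, identities of Ghirlanda–Guerra type [5] hold approximately. The exponent $1/2$ is suggested by Talagrand's bound for coupled copies [15], and Step 3 is an elementary counterpart of the overlap symmetry in Panchenko [11]. No result from these papers is needed.

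*Proof.* Put $\varepsilon=x^{-2/3}$. Partition the pairs $(u,v)$ into at most $3/\varepsilon$ classes, on each of which $a_u\cdot b_v$ is within $\varepsilon$ of some $r\in[-1,1]$. The square root is subadditive, so it suffices to treat one nonempty class. Write $\sigma=(\sigma_1,\sigma_2)=(a_u,b_v)$ for its elements, counted with multiplicity.

*Step 1: the enriched free energy.* Let $\tau\in[0,x^2]$, let $h$ be a positive semidefinite $2\times2$ matrix, and let $s$ be any real $2\times2$ matrix. Take centered jointly Gaussian vectors $y_1,y_2$ with $\operatorname{cov}(y_i,y_j)=h_{ij}I$, and standard Gaussian vectors $g_1,g_2$. The objects $G$, $(y_1,y_2)$, $g_1$ and $g_2$ are independent. Put $U_{ik}=g_k\cdot\sigma_i$ and define
$$
\mathcal Z=p^{-2}\sum_\sigma\exp\Big(\sqrt\tau\,\sigma_1^\top G\sigma_2+\sum_iy_i\cdot\sigma_i+\sum_{i,k}s_{ik}U_{ik}-\frac{\tau+\operatorname{tr}h+\|s\|_F^2}{2}\Big),
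$$
$$
\Phi(\tau,h,s)=2\log\mathbb E\sqrt{\mathcal Z}.
$$
We must show that $\Phi(x^2,0,0)\le Cx^{4/3}$. At $\tau=0$, extending the sum to all pairs bounds $\mathcal Z$ by a product of two variables of mean one. By the Cauchy–Schwarz inequality,
$$
\Phi(0,h,s)\le0\quad\text{for all }h,s. \tag{B.1}
$$

Let $\langle\cdot\rangle$ denote the average over independent replicas $\sigma^1,\sigma^2,\dots$, each drawn with probabilities proportional to the terms of $\mathcal Z$. Write
$$
\mathbb E'[\,\cdot\,]=\mathbb E[\sqrt{\mathcal Z}\;\cdot\,]/\mathbb E\sqrt{\mathcal Z},\qquad [f]=\mathbb E'\langle f\rangle.
$$
Define $2\times2$ matrices by $Q^{kl}_{ij}=\sigma^k_i\cdot\sigma^l_j$. The matrix $\bar Q=[Q^{12}]$ is symmetric, and $Q^{11}$ is constant up to $O(\varepsilon)$. With $\bar\imath=3-i$, put
$$
\psi(Q,Q')=\tfrac14\sum_{i,j}Q_{ij}Q'_{\bar\imath\bar\jmath},\qquad N^{kl}=\tfrac12\sum_i\sigma_i^k\otimes\sigma^l_{\bar\imath}.
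$$
Then $\psi(Q^{kl},Q^{k'l'})=N^{kk'}\cdot N^{ll'}$. Set
$$
A=\mathbb E'|\langle N^{11}\rangle|^2,\quad B=\mathbb E'\big(\langle N^{11}\rangle\cdot\langle N^{12}\rangle\big),\quad D=\mathbb E'|\langle N^{12}\rangle|^2,\quad X=\psi(\bar Q,\bar Q).
$$
Expanding a square gives
$$
A-2B+D\ge0. \tag{B.2}
$$

Suppose the covariance of the Gaussian field in the exponent increases at rate $K(\sigma,\sigma')$. By Gaussian integration by parts, this contributes $\frac12[K(\sigma^1,\sigma^1)]-\frac14[K(\sigma^1,\sigma^2)]$ to the derivative of $\Phi$. By (5.1),
$$
\partial_\tau\Phi=\tfrac12\big([(\sigma_1\cdot\sigma_2)^2]-A\big)\le\tfrac12 . \tag{B.3}
$$
Likewise, the derivative in $h$ along a direction $k\succeq0$ is $\operatorname{tr}(\Gamma k)$, and $\nabla_s\Phi=2\Gamma s$, where
$$
\Gamma=\tfrac12([Q^{11}]-I)-\tfrac14\bar Q .
$$

*Step 2: the contact point.* For a constant $C_*$ to be chosen, consider
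$$
\Psi=\Phi-C_*\varepsilon\tau-\varepsilon\operatorname{tr}h-\|s-\varepsilon^{-1}I\|_F^2 .
$$
By (B.1) and (B.3), $\Phi\le x^2/2$, so $\Psi$ attains its maximum. Suppose that a maximizer has $\tau>0$. At that point,
$$
\partial_\tau\Phi\ge C_*\varepsilon,\qquad\Gamma\preceq\varepsilon I,\qquad(I-\Gamma)s=\varepsilon^{-1}I,\qquad\partial^2_{s_{ik}}\Phi\le2. \tag{B.4}
$$
We will contradict the first relation using the other three. The constants implied below are absolute and do not depend on $C_*$.

The third relation gives $s^{-1}=\varepsilon(I-\Gamma)=O(\varepsilon)$. Direct differentiation gives
$$
\partial^2_{s_{ik}}\Phi=\mathbb E'\big\langle(U_{ik}-\langle U_{ik}\rangle)^2\big\rangle+\tfrac12\operatorname{var}'\langle U_{ik}\rangle-1 ,
$$
where $\operatorname{var}'$ is the variance under $\mathbb E'$. So $U_{ik}$ has variance at most $6$ under $[\cdot]$.

Let $f$ be a function of $n$ replicas with $|f|\le2$. Integration by parts in $g_k$ gives
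$$
[U_{ik}(\sigma^1)f]=\sum_js_{jk}\Big[f\Big(\sum_{l=1}^nQ^{1l}_{ij}-(n-\tfrac12)Q^{1,n+1}_{ij}\Big)\Big].
$$
The coefficient $n-\frac12$ comes from differentiating $\mathcal Z^{1/2-n}$. Subtract $[f]$ times the same identity for the constant function $1$ and $n=1$. The left side becomes a covariance, which is $O(1)$. Multiplying by $s^{-1}$, and using that $Q^{11}$ is constant up to $O(\varepsilon)$, we obtain
$$
\Big[f\Big(\sum_{l=2}^nQ^{1l}_{ij}-(n-\tfrac12)Q^{1,n+1}_{ij}\Big)\Big]=-\tfrac12[f]\,\bar Q_{ij}+O(\varepsilon). \tag{B.5}
$$

*Step 3: the antisymmetric part.* Let $\Delta^{kl}=Q^{kl}_{12}-Q^{kl}_{21}$, so that $\Delta^{lk}=-\Delta^{kl}$. Put $d=[\Delta^{12}\Delta^{13}]$. Averaging over $\sigma^2$ and $\sigma^3$ first shows that $d\ge0$. Expanding $[(\Delta^{12}+\Delta^{23}+\Delta^{31})^2]\ge0$ gives $[(\Delta^{12})^2]\ge2d$.

On the other hand, take $n=2$ and $f=\Delta^{12}$ in (B.5), and subtract the $(2,1)$ entry from the $(1,2)$ entry. This gives $[(\Delta^{12})^2]=\frac32d+O(\varepsilon)$. Hence $d=O(\varepsilon)$.

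*Step 4: a lower bound for $A$.* In (B.5) take $n=2$ and $f=Q^{12}_{\bar\imath\bar\jmath}$, and average over $i,j$. The result is
$$
A-\tfrac32B=-\tfrac12X+O(\varepsilon).
$$
Next take $n=3$ and $f=Q^{23}_{\bar\imath\bar\jmath}$. The terms on the left average to
$$
[\psi(Q^{12},Q^{23})]=[\psi(Q^{21},Q^{23})]+\tfrac14[\Delta^{21}\Delta^{23}]=B+\tfrac14d,
$$
$$
[\psi(Q^{13},Q^{23})]=B,\qquad[\psi(Q^{14},Q^{23})]=D.
$$
By Step 3,
$$
2B-\tfrac52D=-\tfrac12X+O(\varepsilon).
$$
Solving these two relations for $B$ and $D$ gives $A-2B+D=(A-X)/5+O(\varepsilon)$. By (B.2), $A\ge X-O(\varepsilon)$.

The second relation in (B.4) implies $\det(\varepsilon I-\Gamma)\ge0$. Therefore $\bar Q_{11}\bar Q_{22}\ge(2r-\bar Q_{12})^2-O(\varepsilon)$, and
$$
X=\tfrac12\big(\bar Q_{11}\bar Q_{22}+\bar Q_{12}^2\big)\ge\tfrac12\big((2r-\bar Q_{12})^2+\bar Q_{12}^2\big)-O(\varepsilon)\ge r^2-O(\varepsilon).
$$
Now (B.3) gives $\partial_\tau\Phi\le C\varepsilon$, which contradicts (B.4) once $C_*>C$.

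*Step 5: conclusion.* Every maximizer therefore has $\tau=0$, and (B.1) gives $\Psi\le0$ everywhere. In particular,
$$
\Phi(x^2,\varepsilon^{-2}I,0)=\Phi(x^2,0,\varepsilon^{-1}I)\le C_*\varepsilon x^2 ,
$$
where the equality holds because the two external fields have the same law. Since $\operatorname{tr}\Gamma\ge-1/2$ at every point,
$$
\Phi(x^2,0,0)\le C_*\varepsilon x^2+\tfrac12\varepsilon^{-2}=\big(C_*+\tfrac12\big)x^{4/3}.\qquad∎
$$

## References

[1] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 9–25, 1989.

[2] T. T. Cai and T. Jiang. Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* 107, 24–39, 2012.

[3] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

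[4] J. Fan and T. Jiang. Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.* 47, 3321–3374, 2019.

[5] S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *J. Phys. A* 31, 9149–9155, 1998.

[6] J. Heiny, T. Jiang, T. Pham and Y. Qi. Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306, 2026.

[7] T. Jiang. The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* 14, 865–880, 2004.

[8] H. Keshavarz and G. Michailidis. Online detection of local abrupt changes in high-dimensional Gaussian graphical models. arXiv:2003.06961, 2020.

[9] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

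[10] J.-C. Mourrat. Nonconvex interactions in mean-field spin glasses. arXiv:2004.01679, 2020.

[11] D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. *Ann. Probab.* 46, 865–896, 2018.

[12] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633, 1967.

[13] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35, 876–879, 1964.

[14] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501, 1962.

[15] M. Talagrand. The Parisi formula. *Ann. of Math.* 163, 221–263, 2006.
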